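# An approximate max-flow min-cut theorem for nonstop vehicles on highways and bridges of equal length

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed dynamic network consists of highways, which limit the traffic entering an arc in one time step, and bridges, which limit the traffic present on an arc. We consider indivisible vehicles that never stop, in networks with integer data. Suppose that all bridges have the same transit time τ ≥ 2, and let p be the least prime greater than τ. We prove that vehicles can travel from a source to a sink at a long-run rate of at least τ/p times the minimum cut. The graph, the capacities and the highway transit times are arbitrary. The ratio tends to 1 as τ grows, and it is best possible whenever τ + 1 is prime. In the same networks, any integer amount that fractional flow delivers in time T can be delivered by vehicles in time 5T/2. The proof uses a determinant modulo a prime and does not construct the timetable efficiently. For bridges of different lengths we give weaker bounds and show that the rate is NP-hard to approximate within some constant factor.

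## 1. Introduction

We work in discrete time on a directed graph G = (V, E) with m arcs. Arc e has an integer transit time τₑ ≥ 1, also called its length, and two capacities:

- at most cₑ units may enter e in one time step;
- at most uₑ units may enter e in any τₑ consecutive steps, so e never holds more than uₑ units.

The capacities are positive integers or ∞, and at least one of the two is finite. We call e a *bridge* if uₑ is finite and a *highway* otherwise.

A *trip* is a walk from a source to a sink together with an integer start time. It enters each arc at the moment it leaves the previous one. A *fractional flow* with horizon T gives nonnegative weights to trips that take place within [0, T], subject to the capacities. If the weights are integers, we speak of *vehicles*. Thus vehicles cannot be divided, cannot wait at intermediate nodes and cannot slow down.

Highway networks go back to Ford and Fulkerson [6], and Hoppe and Tardos [10] solved their transshipment problem. In these networks vehicles do as well as fractional flow, by flow integrality in the time-expanded network. Melkonian [11] introduced bridges, gave a pseudopolynomial linear program and proved weak NP-hardness. That paper closes with two proposals: to study mixed networks, and to treat arc e heuristically as a highway of capacity

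$$\rho_e=\min\{c_e,\;u_e/\tau_e\}.$$

Dressler and Skutella [4] later gave an approximation scheme. These methods produce fractional flows. The heuristic, for instance, sends 1/τ of a vehicle per step over a unit bridge of length τ. We ask how much of this flow can be carried by whole vehicles.

For one source s and one sink t, let λ be the minimum cut capacity with respect to ρ. This is the long-run rate of fractional flow. Let N(T) be the largest number of vehicles that can be delivered with horizon T, and let ν = lim inf N(T)/T.

Suppose that all bridges have length τ ≥ 2. Allowing only cₑ vehicles on a highway in every τ steps gives ν ≥ λ/τ. We know of no earlier bound that is independent of both τ and the size of the network. We prove

$$\nu\ \ge\ \max\Big\{\frac23,\ \frac{\tau}{p}\Big\}\,\lambda ,$$

where p is the least prime greater than τ. For every τ there is a network with ν ≤ λτ/(τ + 1). So the worst ratio is exactly τ/(τ + 1) when τ + 1 is prime.

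The main step is Theorem 1, which holds for arbitrary transit times. It turns any acyclic integral static flow into a nonstop timetable of prime period p with exactly the prescribed frequencies. It needs only that each unit of highway capacity is left unused once per period.

The closest earlier results come from additive combinatorics. Following Hall [9], Alon [1] showed that k < p distinct residues modulo p can be matched with any k residues so that the sums are distinct. Alon and Asodi [2] studied edge colouring with delays, which is the case of a single layer of arcs between two layers of highways. In a general network the layers cannot be scheduled separately, since the departure times at each node must equal the arrival times. We treat all nodes with one determinant. Its key coefficient is nonzero by an identity of Glynn [8].

Section 2 shows what can go wrong with vehicles. Section 3 proves the timetable theorem, and Section 4 derives the bounds on rates and horizons. Section 5 concerns the complexity of the problem for bridges of different lengths.

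## 2. Difficulties of scheduling nonstop vehicles

A *static flow* is a nonnegative function on E whose net outflow is nonnegative at sources, nonpositive at sinks and zero elsewhere. It is *acyclic* if its support has no directed cycle. We write |f| for its value.

Take a fractional flow of total weight D and horizon T, and let Fₑ be the total amount entering e. Then F is a static flow of value D. The entry times of e lie in {0, …, T − τₑ}. This set has at most T elements and is covered by ⌊T/τₑ⌋ intervals of τₑ steps. Also, each trip lasts at most T. Hence

$$F_e\le \rho_e T\quad(e\in E),\qquad \sum_e \tau_eF_e\le DT. \tag{1}$$

In particular ν ≤ λ. The inequality can be strict.

**Example 1.** A highway of capacity 1 leads from s to τ parallel branches, where τ ≥ 2. The branches rejoin and continue to t along another highway of capacity 1. Each branch is a bridge of length τ and capacity 1, followed by a highway of capacity 1. This last highway has length 2 on one branch, the *slow* one, and length 1 on the others. Here λ = 1.

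Suppose that vehicles start at τ + 1 consecutive times. The first τ of them use different bridges, so one of them takes the slow branch. The next vehicle must take a fast branch, and the two enter the final highway together. This is forbidden. Therefore ν ≤ τ/(τ + 1).

It is natural to look for a periodic timetable that follows a given integral static flow. The next example shows two obstacles.

**Example 2.** Place r stages in series. Stage i consists of two parallel arcs whose lengths differ by aᵢ, each carrying one unit of flow. Before, between and after the stages put highways of capacity 1 carrying both units. A timetable of period n for this flow has two trips. If their start times differ by y, it is feasible on these highways only if none of

$$y,\quad y\pm a_1,\quad\dots,\quad y\pm a_1\pm\dots\pm a_r$$

is divisible by n. The signs are determined by the routes.

First, the routes cannot be fixed arbitrarily in advance. If r = n, all aᵢ = 1 and all signs are positive, then every y fails.

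Second, some periods fail for all routes. Define sequences A₁ = (1) and Aₖ₊₁ = (2Aₖ, 1, 2Aₖ), where 2Aₖ has every term doubled. For the sequence Aₖ, some partial sum is divisible by 2ᵏ, whatever y and the signs are. This is clear for k = 1. For Aₖ₊₁ and even y, apply induction to the first copy of 2Aₖ. For odd y, the sum becomes even at the middle term, and induction applies to the second copy.

So period 2ᵏ can fail even though each shared highway is needed only twice per period. We now show that a prime period never fails in this way.

## 3. Scheduling vehicles by determinants modulo a prime

Throughout this section p is a prime.

**Theorem 1** *Let f be an acyclic integral static flow with fₑ ≤ (p − 1)cₑ for every arc e. Then f can be decomposed into source–sink paths of one unit each, and the paths can be given start times, so that for each arc e and each residue θ modulo p at most cₑ of these trips enter e at a time congruent to θ.*

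By Example 2, primality cannot simply be dropped. By Example 1 with τ = p, the factor p − 1 cannot be replaced by p.

We begin with Glynn's identity [8], and include a proof for completeness.

**Lemma 2** *Let M be an r × r matrix over a commutative ring of characteristic p. Then*

$$(\det M)^{p-1}=\text{the coefficient of }(z_1\cdots z_r)^{p-1}\text{ in }\prod_{i=1}^r\Big(\sum_{j=1}^r M_{ij}z_j\Big)^{p-1}.$$

**Proof:** It suffices to treat a matrix of indeterminates. So we may assume that M is invertible over a field K of characteristic p.

In the ring $K[z_1,\dots,z_r]/(z_1^p,\dots,z_r^p)$, the p-th power of every linear form is zero. Hence the substitution $z_i\mapsto\sum_jM_{ij}z_j$ is well defined on this ring. The homogeneous part of degree r(p − 1) is spanned by $(z_1\cdots z_r)^{p-1}$. The substitution multiplies it by the coefficient χ(M) in the statement, so χ is multiplicative.

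For diagonal M we have $\chi(M)=(\det M)^{p-1}$. For a substitution $z_i\mapsto z_i+\gamma z_j$ with i ≠ j we have χ = 1, because

$$(z_i+\gamma z_j)^{p-1}z_j^{p-1}=z_i^{p-1}z_j^{p-1}$$

in the ring. These two kinds of matrices generate all invertible matrices. ∎

The next lemma is the core of the argument. Let H be an acyclic directed multigraph with three kinds of nodes:

- n *entries*, each of in-degree 0 and out-degree p − 1;
- n *exits*, each of in-degree p − 1 and out-degree 0;
- *inner nodes* v, whose in-degree and out-degree both equal some $k_v\le p-1$.

Each arc a has a delay $d_a\in\mathbb F_p$.

**Lemma 3** *There are values $x_a\in\mathbb F_p$ such that, at every inner node, the values $x_a+d_a$ on the entering arcs are distinct and form the same set as the values $x_a$ on the leaving arcs.*

**Proof:** We compute with polynomials over $\mathbb F_p$. There is a variable $y_a$ for each arc and a variable $w_v$ for each inner node.

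*Step 1: the matrix without delays.* Let M have a row for each entry or inner node, and a column for each inner node or exit. Thus M is square. For an inner node v put $M_{vv}=w_v$, and for u ≠ v put

$$M_{uv}=\sum_{a:\,u\to v}y_a .$$

We claim that the monomial

$$\mu=\prod_a y_a\prod_{v\text{ inner}}w_v^{\,p-1-k_v}$$

has a nonzero coefficient in $(\det M)^{p-1}$.

Expand the product in Lemma 2. Each variable $y_a$ or $w_v$ occurs in just one row. By the multinomial theorem, μ appears with the numerical factor

$$\big((p-1)!\big)^n\prod_{v\text{ inner}}\frac{(p-1)!}{(p-1-k_v)!},$$

which is nonzero modulo p. The accompanying exponent of $z_v$ is $k_v+(p-1-k_v)=p-1$ for an inner node. For an exit it is the in-degree, again p − 1. This proves the claim.

*Step 2: the matrix with delays.* Let S be the p × p shift matrix. It is indexed by $\mathbb F_p$, has $S_{\theta,\theta+1}=1$, and has zeros elsewhere. Obtain $\widehat M$ from M by replacing each $y_a$ with the block $y_aS^{d_a}$ and each $w_v$ with the block $w_vI$.

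The rows and columns of $\widehat M$ are pairs (node, residue). For each θ, an arc a from u to v contributes $y_a$ in row (u, θ) and column $(v,\theta+d_a)$.

Let Q be the invertible Vandermonde matrix $Q_{\theta j}=\theta^j$, where 0 ≤ j ≤ p − 1 and $0^0=1$. Since $(\theta+1)^j$ equals $\theta^j$ plus terms of lower degree, $Q^{-1}SQ$ is upper triangular with unit diagonal. So are its powers.

Replace every block B of $\widehat M$ by $Q^{-1}BQ$. In the resulting matrix, the element in row (u, i) and column (v, j) is 0 for i > j and is $M_{uv}$ for i = j.

Now delete row (u, p − 1) for every entry u, and column (v, p − 1) for every exit v. Call the resulting square matrix M′. When its rows and columns are sorted by their second index, M′ is block upper triangular. The diagonal blocks with indices 0, …, p − 2 all equal M. The last one is the submatrix of M on the inner nodes. As H is acyclic, that block is triangular in a topological order and has determinant $\prod_v w_v$. Therefore

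$$\det M'=\pm(\det M)^{p-1}\prod_{v\text{ inner}}w_v . \tag{2}$$

By Step 1, the monomial $\mu'=\mu\prod_v w_v$ occurs in det M′.

*Step 3: returning to times.* We have $M'=X\widehat MY$, where X and Y are block diagonal matrices over $\mathbb F_p$. Their blocks at inner nodes are $Q^{-1}$ and Q, respectively. The Cauchy–Binet formula gives

$$\det M'=\sum_{I,J}\det X_{*,I}\;\det\widehat M_{I,J}\;\det Y_{J,*}.$$

The p rows of X belonging to an inner node v are supported on the p columns (v, θ). So $\det X_{*,I}\ne0$ forces I to contain all these pairs. The same argument applies to J.

It follows that μ′ occurs in some minor $\det\widehat M_{I,J}$ in which both I and J contain every pair (v, θ) with v inner.

*Step 4: reading off the solution.* Expand this minor completely and take one term equal to ±μ′. It matches I bijectively to J and selects one variable in each matched position. Each $y_a$ is selected exactly once. Let $x_a$ be the residue of its row. The residue of its column is then $x_a+d_a$.

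Consider an inner node v. The selected copies of $w_v$ match row (v, θ) to column (v, θ), for θ in some set Z. Every other row of v is used by exactly one leaving arc. Every other column of v is used by exactly one entering arc. So both lists of values in the lemma enumerate $\mathbb F_p\setminus Z$ without repetition. ∎

**Proof of Theorem 1:** Start with any decomposition of f into n unit paths, each leading from a node of positive net outflow to a node of negative net outflow. For each arc e, divide the fₑ paths through e into at most cₑ groups of size at most p − 1. Call these groups the *lanes* of e.

The lanes are the inner nodes of H. For each of the n paths, create an entry and an exit. Join them by a chain of new arcs that passes through the lanes of that path in order. Also join them directly by p − 2 dummy arcs. An arc leaving a lane of e has delay τₑ mod p, and an arc leaving an entry has delay 0. The graph H is acyclic and has the degrees required by Lemma 3.

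Apply the lemma. At each lane, connect each entering arc a to the leaving arc b with $x_b=x_a+d_a$. This partitions the arcs of H into paths from entries to exits. Each dummy arc is a whole path, and we discard it.

The lanes visited by a remaining path spell out a source–sink path of G. Give it a start time congruent to the value $x_a$ of its first arc in H. This trip enters each arc of G at the residue with which it passes the corresponding lane.

Each lane is visited as often as in the original decomposition, so the new paths again sum to f. The visits to one lane have distinct residues, and e has at most cₑ lanes. ∎

## 4. Rates and horizons for vehicles

For a prime p put

$$\kappa_e=\min\Big\{(p-1)c_e,\ \Big\lfloor\frac{u_e}{\lceil\tau_e/p\rceil}\Big\rfloor\Big\}.$$

Let f ≤ κ be an acyclic integral static flow. Repeat each trip of Theorem 1 every p steps. At most cₑ vehicles enter e at once, and at most ⌈τₑ/p⌉fₑ ≤ uₑ enter it in τₑ consecutive steps. So all capacities are respected. We call this a *timetable of f*.

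Call a number α > 0 *admissible* if some prime p satisfies κₑ ≥ αpρₑ for all e.

For one source and one sink, let

$$W(T)=\max\Big\{(T+1)|g|-\sum_e\tau_eg_e:\ g\le\rho\text{ a static flow}\Big\}.$$

This is the Ford–Fulkerson value [6] of the highway network with capacities ρ. In other words, it is the amount delivered by the heuristic of [11].

**Theorem 4** *Let α be admissible, with prime p.*

*(a) With one source and one sink, N(T) ≥ αW(T) for every T. In particular, ν ≥ αλ.*

*(b) With one source and one sink, suppose that a fractional flow delivers an integer amount D with horizon T. Then D vehicles can be delivered with horizon ⌊(1 + 1/α)T⌋.*

*(c) With any number of terminals, integer supplies and demands that can be met fractionally with horizon T can be met by vehicles with horizon at most T/α + p + (m + 1)L. Here L is the greatest length of a simple path.*

**Proof:** (a) Maximize $(T+1)|f|-\sum_e\tau_ef_e$ over static flows f ≤ κ. The maximum is at least αpW(T). It is attained by an integral flow f, which is acyclic because all lengths are positive.

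Let the paths of a timetable of f have lengths $L_1,\dots,L_{|f|}$. Shift the whole timetable by a uniformly random residue, and keep the trips that take place within [0, T]. The expected number kept is

$$\sum_i\frac{\max\{0,\,T+1-L_i\}}p\ \ge\ \frac{(T+1)|f|-\sum_e\tau_ef_e}{p}\ \ge\ \alpha W(T).$$

Some shift attains at least this number. Taking g to be a maximum static flow shows that W(T) ≥ λT − O(1), so ν ≥ αλ.

(b) By (1), the flow g = F/T is allowed in the definition of W. It gives

$$W(T')\ge (T'+1)D/T-D .$$

For T′ = ⌊(1 + 1/α)T⌋ this is at least D/α. Now apply (a).

(c) Let b be the prescribed vector of net outflows, and let q = ⌈T/(αp)⌉. By (1), some static flow F ≤ qκ has net outflow b. By flow integrality we may take F integral, and we may remove its cycles.

Consider the polytope of all f with ⌊F/q⌋ ≤ f ≤ ⌈F/q⌉ whose net outflow lies between ⌊b/q⌋ and ⌈b/q⌉. It contains F/q. Its integer points are acyclic static flows bounded by κ.

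We use a theorem of Gijswijt and Regts [7]. Let P be a polyhedron defined by a totally unimodular matrix and integer bounds. Then every integer point of qP is a sum of q integer points of P, among which the distinct ones are affinely independent. Thus $F=\sum_i q_if^i$ with at most m + 1 terms, where the $q_i$ are positive integers with sum q.

Run a timetable of $f^i$ for $q_i$ periods. Then allow L steps for the network to empty before starting the next timetable. The total time is at most qp + (m + 1)L. ∎

It remains to find admissible numbers. Since κₑ and ρₑ are both minima of two terms, we may compare the highway terms and the bridge terms separately. The highway terms always give the ratio 1 − 1/p.

**Theorem 5** *Suppose that all bridges have length τ ≥ 2, and let p be the least prime greater than τ. Then α = max{2/3, τ/p} is admissible. Consequently, with one source and one sink,*

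$$\nu\ge\alpha\lambda,\qquad\text{where }\alpha=1-O(\tau^{-0.475}),$$

*and vehicles need at most 1 + 1/α ≤ 5/2 times the horizon of fractional flow to deliver a given integer amount. If τ + 1 is prime, the bound on ν is best possible.*

**Proof:** For p > τ the bridge term of κₑ is uₑ, which gives the ratio τ/p. Also 1 − 1/p ≥ τ/p. So τ/p is admissible.

If τ is itself prime, we may use period τ instead. The bridge ratio is then 1, so 1 − 1/τ is admissible. This is at least 2/3 for odd primes τ.

For τ = 2 and for composite τ we have τ/p ≥ 2/3. Below 25 this is checked directly. For τ ≥ 25 there is a prime between τ and 6τ/5 by Nagura [12].

Baker, Harman and Pintz [3] proved that $p-\tau=O(\tau^{0.525})$, which gives the estimate of α. The remaining statements follow from Theorem 4 and Example 1. ∎

For prime τ, the proof of Theorem 4(a) shows that ν is at least the minimum cut with respect to min{(1 − 1/τ)cₑ, uₑ/τ}. So ν = λ exactly whenever this reduction of the highway capacities leaves the minimum cut value unchanged.

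The quickest horizon for D vehicles from s to t can also be estimated in polynomial time. Given a rational admissible α, use binary search and minimum-cost flow computations to find the least T₀ with αW(T₀) ≥ D. By Theorem 4(a), horizon T₀ suffices. By the proof of Theorem 4(b), it is at most 1 + 1/α times the optimum. The prime itself need not be found.

The method also applies to unequal lengths. Let ℓ be the least length of a bridge. Let h be the maximum of 1 and the ratios τₑ/uₑ over all bridges.

**Corollary 6** *In every network with at least one bridge, 1/(2 + 4h/ℓ) is admissible. So is $1-3\sqrt{h/\ell}$, if it is positive.*

**Proof:** By Bertrand's postulate there is a prime p with h < p ≤ 2h. For each bridge we then have ⌈τₑ/p⌉ ≤ uₑ, so the rounding down in κₑ loses at most a factor 2. The bridge ratio is at least

$$\frac{\tau_e}{2(\tau_e+p)}\ge\frac1{2+4h/\ell}.$$

The highway ratio is at least 1/2.

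For the second number take $\sqrt{h\ell}<p\le2\sqrt{h\ell}$. Rounding down loses at most one vehicle, so the bridge ratio is at least

$$\frac{\tau_e}{\tau_e+p}-\frac{\tau_e}{pu_e}\ \ge\ 1-\frac p\ell-\frac hp\ \ge\ 1-3\sqrt{h/\ell}.$$

The highway ratio is at least 1 − h/p. ∎

Neither bound depends on the size of the network or on its highways.

## 5. Complexity for bridges of different lengths

By Theorem 5, one minimum cut computation determines ν almost exactly when the bridges are long and of equal length. We show that no polynomial-time algorithm does this for long bridges of comparable lengths, unless P = NP.

We reduce from the following problem, which is NP-hard for some constant δ > 0 [5].

GAP 3-COLOURING

*Instance:* A 5-regular graph Γ with n vertices.

*Question:* Is Γ 3-colourable, or does every assignment of three colours leave at least a δ fraction of the edges monochromatic? One of the two is promised to hold.

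We build four layers of bridges, all of capacity 1. For every vertex v of Γ and all i, j ∈ ℤ₅ there are:

1. a bridge $s\to a_{vi}$ of length 3;
2. a bridge $a_{vi}\to b_{vj}$ of length 15;
3. a bridge $b_{vj}\to g_e$ of length 3, where e is the j-th edge at v.

The fourth layer has a bridge $g_e\to t$ of length 1 for every edge e. The static flow that saturates the first three layers is feasible, so λ = 5n/3.

**Theorem 7** *There is a constant ε > 0 such that, for every integer ℓ ≥ 1, it is NP-hard to distinguish ν = λ from ν ≤ (1 − ε)λ in networks of unit-capacity bridges with lengths ℓ, 3ℓ and 15ℓ.*

**Proof:** First let ℓ = 1, and use the network above. All trips through a bridge reach it equally long after their start. So feasibility means that the start times of the vehicles using a bridge differ by at least its length.

*From a colouring to vehicles.* Let χ be a proper colouring with colours 0, 1, 2. For every v, i and k ≥ 0, start a vehicle at time χ(v) + 3k through $a_{vi}$ and $b_{v,i+k}$. Each bridge of length 3 is used every 3 steps, and each bridge of length 15 every 15 steps. The two streams meeting at $g_e$ have different residues modulo 3. Hence ν = λ.

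*From vehicles to a colouring.* Suppose that at least (1 − ε)λT vehicles are delivered with some horizon T ≥ 240. For a bridge e in the first three layers, let each vehicle using it mark the interval [θ, θ + τₑ), where θ is its start time. These intervals are disjoint and lie in [0, T). Call a pair (e, θ) *idle* if the integer θ ∈ [0, T) is unmarked for e.

Each of these layers has λτₑ bridges, where τₑ is their common length. So the layer has at most ελτₑT idle pairs, and the total is at most 21ελT. There are at least T/16 disjoint blocks of 15 consecutive times. Some block therefore contains at most 336ελ = 560εn idle pairs.

Call v *clean* if none of its 35 bridges is idle in this block. For each bridge e of a clean vertex, the start times within the block are exactly one residue class modulo τₑ. In particular, each bridge $a_{vi}\to b_{vj}$ is used by a vehicle that starts in the block. This vehicle also uses the i-th bridge of v in the first layer and the j-th in the third. So all ten bridges of length 3 at v have the same residue, which we call χ(v).

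Adjacent clean vertices have different residues, since otherwise two vehicles would enter a bridge of the last layer together. Colour the other vertices arbitrarily. At most 2800εn of the 5n/2 edges are monochromatic. For ε < δ/1120 this is less than a δ fraction.

Finally, multiply all lengths by ℓ. Rounding all start times down to multiples of ℓ preserves feasibility. So both ν and λ are divided by ℓ. ∎

## 6. Concluding remarks

### 6.1 Edge colouring with delays

Consider a bipartite multigraph of maximum degree Δ with an integer delay on each edge. We want to colour the edges with residues modulo k. The colours must be distinct at each left vertex, and the delayed colours must be distinct at each right vertex.

Two conjectures are discussed in [2]. Ross, Bambos, Kumaran, Saniee and Widjaja conjectured that some k = Δ + o(Δ) suffices. Haxell, Wilfong and Winkler conjectured that k = Δ + 1 suffices. Alon and Asodi proved the first for simple graphs and the second for special multigraphs.

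Attach a highway of capacity 1 to every vertex, and send one unit of flow over every edge. Theorem 1 shows that every prime k > Δ works. This gives the first conjecture for all bipartite multigraphs, and the second when Δ + 1 is prime. This one-layer case can also be obtained from Glynn's identity by the polynomial method of [2], and we claim no priority for it.

### 6.2 Networks with arbitrary bridge lengths

We have not been able to decide whether ν ≥ λ/C holds in all mixed networks for an absolute constant C. Corollary 6 proves this when h/ℓ is bounded. There is also a logarithmic bound for arbitrary lengths, provided that the choice of route does not affect arrival times.

**Proposition 8** *If any two paths from s to the same node have equal length, then ν ≥ λ/(2 log₂ m + 8).*

**Proof:** Assume λ > 0, and choose $n=2^K$ with 2m ≤ n < 4m. With capacities ⌊2nρₑ/λ⌋, every cut has capacity at least 2n − m ≥ n. So there is an acyclic integral flow f of value n with fₑ ≤ 2nρₑ/λ.

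By flow integrality, an integral flow of even value splits into two integral flows of equal value that differ by at most 1 on every arc. Splitting recursively orders f into paths $P_0,\dots,P_{n-1}$. Each aligned block of $2^j$ paths uses e at most $\lceil2^jf_e/n\rceil$ times.

Send vehicles 0, 1, 2, … along these paths cyclically. Before vehicle i ≥ 1, leave a time gap of $4\cdot2^j/\lambda$, where $2^j=\gcd(i,n)$. One cycle takes (2K + 4)n/λ time, which gives the stated rate.

To check the capacities, consider a half-open interval of start times of length w. Let j ≥ 0 be least with $4\cdot2^j/\lambda\ge w$.

- If j = 0, the interval contains at most one start.
- If 1 ≤ j ≤ K, its starts lie in one aligned block of size $2^j<w\lambda/2$.
- If j > K, it contains starts from fewer than wλ/(2n) cycles.

In each case at most ⌈wρₑ⌉ of these vehicles use e. All vehicles reach e equally long after their start. So after rounding the start times down to integers, the choices w = 1 and w = τₑ give both capacity constraints. ∎

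### 6.3 Constructing the timetable

A timetable from Theorem 1 can be written down and checked in time polynomial in the input size and |f|. Our proof finds it only as a term of a large determinant. We do not know whether it can be constructed in pseudopolynomial time. We also do not know whether the worst ratio ν/λ equals τ/(τ + 1) when τ + 1 is composite.
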